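# The Exact Price of Removing Flatness in 1-bit Compressive Sensing with Partial Gaussian Circulant Matrices and Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ghosh, Han and Scarlett studied the correlation decoder for 1-bit measurements taken with a randomly signed partial Gaussian circulant matrix. They assumed a bound on the $\ell_\infty$ norm of the signal, which confines the latent dimension to $k\ll n^{1/4}$, and they asked for it to be relaxed. We show that the assumption cannot be removed, and we determine the cost of removing it. For $L$-Lipschitz generative models, the worst-case sample complexity is of order $\epsilon^{-2}k\log L\cdot\log\log n$, which exceeds the i.i.d. Gaussian one by exactly a factor $\log\log n$. The loss occurs for a signal with $\|x^*\|_\infty\le(\log n)^{-1/2}$. It disappears, for every $k$, once $\|x^*\|_\infty\le(\log n)^{-2}$. We also show that with $o(\log n\log\log n)$ measurements the Gaussian rate fails even for the flattest signals, so the original guarantee needs an additional hypothesis.

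## I. Introduction

Partial circulant matrices can be applied with the fast Fourier transform, and one would like to know whether this speed costs any accuracy. Consider a unit vector $x^*\in\mathbb R^n$ in the range of an $L$-Lipschitz generative model with $k$ inputs. From $m$ i.i.d. Gaussian 1-bit measurements, maximizing the correlation with the observed bits recovers $x^*$ with error of order $\sqrt{k\log L/m}$.

Liu, Ghosh, Han and Scarlett [1] stated the same rate for randomly signed partial Gaussian circulant matrices, provided that $\|x^*\|_\infty$ is at most about $1/(mk\log L)$. They left open how far this condition can be weakened. We answer this question with a lower bound and a matching upper bound.

### A. Related Work

The correlation decoder was analyzed for i.i.d. Gaussian matrices in [2], [3], and with generative priors in [4]. For circulant matrices with random rows, [5] treats signals of small sparsity, and [6] uses dithering and loses polylogarithmic factors. For binary embeddings, flatness was removed from variance bounds in [7], and was avoided in [8] by using a second circulant factor. For linear measurements, [9]–[11] give bounds for arbitrary sets with a polylogarithmic loss. None of these results decides whether the decoder of [1] attains the Gaussian rate for all signals.

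The closest lower bound that we know is that of Freksen and Larsen [12] for circulant Johnson–Lindenstrauss maps. Like them, we use many translates of short blocks.

Our upper bound also borrows several ideas. Treating the large and small parts of a test vector differently goes back to [10]. Smoothing the sign function with a white component of the noise is due to Barber and Kolar [13], and Zou and Vershynin [14] combined it with a partition of the rows. The diffusion in Appendix A is inspired by the controlled random walks of discrepancy theory [15], and it uses a barrier of Keller–Osserman type.

### B. Contribution

We construct a generative model and a signal for which the correlation decoder needs $\log\log n$ times more circulant measurements than Gaussian ones. We prove that no model or signal is worse, and that polylogarithmic flatness restores the Gaussian rate with no logarithmic loss. The upper bounds hold for every row set and every latent dimension, as soon as $m\ge\log^8n$. Their main tool is a comparison inequality for weakly correlated Gaussian vectors (Lemma 2).

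### C. Notation

We write $[n]=\{0,\dots,n-1\}$ and $\ell=\log n$. Throughout, $n$ exceeds an absolute constant, and indices are taken modulo $n$. For $u\in\mathbb R^n$, let
$$(T_iu)_j=u_{j-i},\qquad u*g=\sum_iu_iT_ig,\qquad R_u(h)=\sum_ju_ju_{j+h},\qquad \hat u(\omega)=\sum_ju_je^{-2\pi\mathrm ij\omega/n}.$$
Thus $\hat R_u=|\hat u|^2$. The average over $\omega\in[n]$ is denoted by $\operatorname{Av}$. Vectors indexed by a subset of $[n]$ are extended by zero.

The letter $\gamma$ denotes a standard Gaussian vector independent of everything else, and $:\!\cdot\!:$ denotes a Wick product [17]. The positive constants $C,c$ are absolute and may change between occurrences. The term $o(1)$ tends to zero as $n\to\infty$, uniformly in the other parameters.

## II. Problem Setup

We use the model of [1].

- The signal $x^*$ belongs to $\mathcal K=G(B_2^k(r))$, where $G:B_2^k(r)\to\mathcal S^{n-1}$ is $L$-Lipschitz.
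- The set $\Omega\subseteq[n]$ is fixed and has size $m$. The rows of $A$ are $D_\xi T_ig$ for $i\in\Omega$. Here $g\sim\mathcal N(0,I_n)$, and $D_\xi$ is an independent diagonal matrix of Rademacher signs.
- With $y=Ax^*$, we observe $b_i=\theta_i(y_i)$. The $\theta_i$ are i.i.d. random $\{\pm1\}$-valued functions, independent of $A$. We assume that $\phi_0(s)=\mathbb E\theta_i(s)$ is odd almost everywhere and that $\lambda=\mathbb E[\gamma_0\phi_0(\gamma_0)]>0$. This covers exact signs, random bit flips, and probit and logistic noise.
- The decoder returns any $\hat x\in\arg\max_{x\in\mathcal K}b^TAx$.

We also set $\tilde x=D_\xi x^*$, $R=R_{\tilde x}$ and $f=\hat R$. Given $\xi$, the vector $y$ is Gaussian with $\operatorname{Cov}(y_i,y_{i'})=R(i-i')$. Moreover, $A^Tu=D_\xi(u*g)$.

## III. Main Results

The upper bounds rest on the following estimate.

**Lemma 1.** *Let $m\ge\ell^8$. For every unit vector $x^*$ and every seminorm $\|\cdot\|_*$ on $\mathbb R^n$,*
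$$\mathbb E\|A^T(b-\lambda Ax^*)\|_*\le C\sqrt m\;\mathbb E\|\gamma\|_*,\tag{1}$$
$$\mathbb E\|A^TAx^*-mx^*\|_*\le C\sqrt{m\log\log n}\;\mathbb E\|\gamma\|_*.\tag{2}$$
*If $\|x^*\|_\infty\le\ell^{-2}$, then (2) holds without the factor $\log\log n$.*

**Theorem 1.** *Let $m\ge\ell^8$ and $0<\delta\le Lr/2$. For every $\Omega$, every $G$ and every $x^*\in\mathcal K$,*
$$\mathbb E\|\hat x-x^*\|_2\le\delta+C\sqrt{\frac{k\log(Lr/\delta)}m\Big(\frac1{\lambda^2}+\log\log n\Big)}.$$
*If $\|x^*\|_\infty\le\ell^{-2}$, then the term $\log\log n$ can be omitted.*

Our main result shows that the term $\log\log n$ is necessary. It also accounts for the other restrictions in Theorem 1.

**Theorem 2.** *Let $\Omega=[m]$ with $m\le n/8$. Suppose that $Lr\ge6$ and that $t=k\log(Lr)$ satisfies $10\ell\le t\le n^{0.9}$. In each of the following cases there are an $L$-Lipschitz model $G$ and a signal $x^*\in\mathcal K$, both deterministic, with the stated properties.*

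*(a) If $m\ge\ell^3$, then $\|x^*\|_\infty\le\ell^{-1/2}$ and, with probability $1-o(1)$,*
$$\|\hat x-x^*\|_2\ge c\min\Big\{1,\sqrt{\frac tm\Big(\frac1{\lambda^2}+\log\log n\Big)}\Big\}.\tag{3}$$

*(b) If $4\ell\le m\le\ell^2$, then $\|x^*\|_\infty\le3/\sqrt n$ and, with probability $1-o(1)$,*
$$\|\hat x-x^*\|_2\ge c\min\Big\{1,\frac{\sqrt{t\log n\log\log n}}{\lambda m}\Big\}.$$

*(c) If $t\ge\ell^5$ and $m\ge\ell^6$, then $\|x^*\|_\infty\le\ell^{-2}$. The error is at least $c\min\{1,\lambda^{-1}\sqrt{t/m}\}$ with probability $1-o(1)$, and at least $c\min\{1,\sqrt{t\ell/m}\}$ with probability at least $2^{-\lceil\ell^4\rceil}$.*

Taking $\delta=1/n$ in Theorem 1 gives the exact worst-case rate.

**Corollary 1.** *Let $Lr\ge n$, $10\ell\le t\le n^{0.9}$ and $\ell^8\le m\le n/8$. The supremum of $\mathbb E\|\hat x-x^*\|_2$ over $\Omega$, $G$ and $x^*$ equals the right side of (3), up to absolute constants.*

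In this range, accuracy $\epsilon\le c$ therefore takes $\Theta\big(\epsilon^{-2}k\log(Lr)(\lambda^{-2}+\log\log n)\big)$ measurements.

**Remark 1.** Part (b) contradicts [1, Theorem 1] as stated. Take exact signs, $k=1$, $Lr=n^{10}$, $\delta=1/n$ and $m=\lceil\ell\sqrt{\log\ell}\,\rceil$. The hypotheses of that theorem hold, and it predicts an error of $O((\log\ell)^{-1/4})$ with probability $1-o(1)$. By part (b), the error stays above a constant.

The gap appears to lie in the passage from coordinate directions to arbitrary directions in [1, Lemmas 10 and 11], since the shifts of an arbitrary direction need not be nearly orthogonal. Theorem 1 establishes the rate claimed in [1], in expectation, whenever $m\ge\ell^8$.

**Remark 2.** Theorem 1 is a bound in expectation. By part (c), the failure probability $e^{-\Omega(t)}+e^{-\Omega(\sqrt m)}$ stated in [1] is unattainable under our weaker flatness condition.

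**Remark 3.** The loss is a property of the decoder. Let $\mathcal E$ be the event that
$$\tfrac12\|x-x^*\|_2-\delta\le m^{-1/2}\|A(x-x^*)\|_2\le\tfrac32\|x-x^*\|_2+\delta\qquad\text{for all }x\in\mathcal K.$$
It has high probability when $Lr\ge\delta n$ and $m\ge Ck\log(Lr/\delta)\ell^4$; see [1, Lemma 14], which is derived from [9], [10].

Let $\bar x$ minimize $\|b-\lambda Ax\|_2$ over $\mathcal K$. Then $\lambda\|A(\bar x-x^*)\|_2^2\le2\langle A^T(b-\lambda Ax^*),\bar x-x^*\rangle$. On $\mathcal E$, with the seminorm of Section IV-C, this gives
$$\|\bar x-x^*\|_2\le4\delta+\frac{32}{\lambda m}\|A^T(b-\lambda Ax^*)\|_*.$$
By (1), least squares attains the Gaussian rate on $\mathcal E$ for every signal.

On the same event, an adversarial perturbation of $b$ with norm at most $\varsigma\sqrt m$ adds at most $5\varsigma/\lambda$ to the bound (12) for the correlation decoder.

## IV. Proofs of Main Results

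### A. General Auxiliary Results

Below, $N$ is any seminorm. In addition to hypercontractivity [17] and the standard Gaussian and contraction inequalities [19], we use the following facts.

**(F1)** If $W,W'$ are centered Gaussian vectors with $\operatorname{Cov}W\preceq\operatorname{Cov}W'$, then $\mathbb EN(W)\le\mathbb EN(W')$.

**(F2)** (Maurey–Pisier [16].) Let $Z$ be Gaussian and let $\dot Z$ be an independent copy of $Z-\mathbb EZ$. If $F$ is a $C^1$ map whose derivative grows polynomially, then $\mathbb EN(F(Z)-\mathbb EF(Z))\le\frac\pi2\mathbb EN(DF(Z)\dot Z)$.

**(F3)** (Decoupling.) Let $(Y_i,Z_i)_i$ be centered and jointly Gaussian, with $Y_i$ scalar. If superscripts denote independent copies, then
$$\mathbb EN\Big(\sum_i:\!Y_i^pZ_i\!:\Big)\le(p+1)^{(p+1)/2}\,\mathbb EN\Big(\sum_iY_i^{(1)}\cdots Y_i^{(p)}Z_i^{(0)}\Big).$$
This classical bound follows from Jensen's inequality by conditioning on the sum of the $p+1$ copies.

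**(F4)** (Talagrand [18].) If $\mathbb EN(\gamma)\le1$, then there are $v_1,v_2,\dots$ in the Euclidean unit ball with $N(w)\le C\sup_j|\langle w,v_j\rangle|/\sqrt{t_j}$, where $t_j=\log(j+2)$. Conversely, centered Gaussian variables $X_j$ of variance at most one satisfy $\mathbb E\sup_j|X_j|/\sqrt{t_j}\le C$.

**(F5)** (Talagrand; see [19, Theorem 4.7].) If $N(w)\le a\|w\|_2$ for all $w$, then $\mathbb P(N(\xi)>2\mathbb EN(\xi)+s)\le4e^{-s^2/(8a^2)}$.

**(F6)** (Paving [20].) Let $0<\eta<1$, and let $H$ be symmetric with zero diagonal. Its indices can be partitioned into at most $C\eta^{-4}$ sets whose principal submatrices have norm at most $\eta\|H\|_{2\to2}$.

**(F7)** (Salem–Zygmund [21].) For Rademacher signs $\varepsilon_j$, we have $\max_{\vartheta\in\mathbb R}|\sum_{j<d}\varepsilon_je^{\mathrm ij\vartheta}|^2\ge cd\log d$ with probability tending to one as $d\to\infty$.

The next two lemmas are proved in the appendices. For a symmetric $n\times n$ matrix $H$, define
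$$\kappa(H)=\max_j\|He_j\|_2+\ell^{3/4}\Big(\|H\|_{2\to2}\max_{j,l}|H_{jl}|\Big)^{1/2}.$$
The point of the first lemma is that $\kappa(H)$ can be much smaller than $\|H\|_{2\to2}$.

**Lemma 2.** *Let $W,W_0$ be centered Gaussian vectors in $\mathbb R^n$, and let $H=\operatorname{Cov}W-\operatorname{Cov}W_0$. There is a random vector $B$ with $\mathbb E\|B\|_\infty\le C$ such that*
$$\mathbb EN(W)\le\mathbb EN(W_0)+\sqrt{\kappa(H)}\,\big(\mathbb EN(\gamma)+\mathbb EN(B)\big).$$

**Lemma 3.** *Let $(Y_i,Z_i)_i$ be a finite jointly Gaussian family, not necessarily centered and independent of the $\theta_i$. Suppose that $Y_i\in\mathbb R$, $Z_i\in\mathbb R^n$ and $\frac14I\preceq\operatorname{Cov}Y\preceq\Lambda I$. Then $F=\sum_i\big(\theta_i(Y_i)-\mathbb E\theta_i(Y_i)\big)Z_i$ satisfies*
$$\mathbb EN(F-\mathbb EF)\le C\sqrt\Lambda\;\mathbb EN\Big(\sum_i\gamma_iZ_i\Big).$$

Finally, we record the effect of the signs on the spectrum of the signal.

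**Lemma 4.** *The variable $\Gamma=\|R\|_2+\|f\|_\infty/\ell\ge1$ has each of its moments bounded by a constant. Moreover,*
$$\mathbb E\|R\|_2^2\le3,\qquad\mathbb E\operatorname{Av}(f-8\log\ell)_+\le16\ell^{-2},\qquad\mathbb E\max_{h\ne0}|R(h)|\le C\|x^*\|_\infty^{4/5}.$$

*Proof.* We have $\mathbb Ef(\omega)^2\le3$. Hoeffding's inequality, applied to real and imaginary parts, gives $\mathbb P(f(\omega)>s)\le4e^{-s/4}$. Since $\|R\|_2^2=\operatorname{Av}f^2$, all claims but the last follow from Jensen's inequality, a union bound and integration.

For $h\ne0$, $R(h)$ is a Rademacher chaos of degree two, with variance $\sigma_h^2\le2\sum_j(x_j^*x_{j+h}^*)^2$. Hence $\sigma_h^2\le2\|x^*\|_\infty^2$ and $\sum_{h\ne0}\sigma_h^2\le2$. Hypercontractivity now gives $\mathbb E\sum_{h\ne0}R(h)^{10}\le C\|x^*\|_\infty^8$. ∎

### B. Proof of Lemma 1

**Overview of the proof.** We fix the signs and reduce both estimates to convolutions $a*g$ in which $a$ is independent of $g$. Lemma 2 then replaces the random autocorrelation of $a$ by its mean. Only in the term that is linear in $y$ does this mean retain the peaks of $f$, and these peaks produce the factor $\log\log n$.

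**Splitting the test directions.** Normalize $\mathbb E\|\gamma\|_*=1$ and take $v_j$ from (F4). Then $\|D_\xi w\|_*\le CN(w)$, where from now on
$$N(w)=\sup_j|\langle w,D_\xi v_j\rangle|/\sqrt{t_j}.$$
We must therefore bound $N((b-\lambda y)*g)$ and $N(y*g-m\tilde x)$.

Consider the norms
$$\|v\|_{(j)}=\min_{v=v'+v''}\Big\{\|v'\|_1/\sqrt{t_j}+(\operatorname{Av}|\hat v''|^4)^{1/4}\Big\}.$$
The seminorm $\xi\mapsto\|D_\xi v_j\|_{(j)}$ is at most $\|\xi\|_2/\sqrt{t_j}$, as one sees by taking $v''=0$. Its mean is at most $3^{1/4}$, as one sees by taking $v'=0$. By (F5) and a union bound, $\Delta=1+\sup_j\|D_\xi v_j\|_{(j)}$ has bounded moments. We obtain decompositions $D_\xi v_j=v_j'+v_j''$ with
$$\|v_j'\|_1\le\Delta\sqrt{t_j},\qquad\|v_j'\|_2\le\Delta,\qquad(\operatorname{Av}|\hat v_j''|^4)^{1/4}\le\Delta.$$
Define $N'$ and $N''$ like $N$, using $v_j'$ and $v_j''$. Then $N\le N'+N''$, $N'(w)\le\Delta\|w\|_\infty$ and $\mathbb E_\gamma N'(\gamma)\le C\Delta$.

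In the rest of this subsection, $\mathbb E$ is conditional on $\xi$, and $\mathbb E_\xi$ averages over the signs.

**Stationary Gaussian vectors.** A covariance sequence is a real even sequence $\rho$ with $\hat\rho\ge0$. Let $W_\rho$ be the centered Gaussian vector with covariance $(\rho(j-j'))_{j,j'}$. Then
$$\mathbb EN''(W_\rho)\le C\Delta\|\rho\|_2^{1/2},\tag{4}$$
$$\mathbb EN'(W_\rho)\le C\Delta\min\{\|\hat\rho\|_\infty,\ \ell\rho(0)\}^{1/2},\tag{5}$$
$$\mathbb EN'(W_\rho)\le\mathbb EN'(W_{\rho_0})+C\Delta\,\kappa(\rho-\rho_0)^{1/2}.\tag{6}$$
Here an even sequence $H$ is identified with its circulant matrix, so that $\kappa(H)=\|H\|_2+\ell^{3/4}(\|\hat H\|_\infty\|H\|_\infty)^{1/2}$.

Inequality (4) follows from (F4), because $\operatorname{Var}\langle W_\rho,v_j''\rangle=\operatorname{Av}(\hat\rho|\hat v_j''|^2)\le\Delta^2\|\rho\|_2$. Inequality (5) follows from (F1) and from $N'\le\Delta\|\cdot\|_\infty$. Inequality (6) is Lemma 2.

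Let $n_\Omega(h)=|\Omega\cap(\Omega-h)|$, so that $n_\Omega\le m$ and $\sum_hn_\Omega(h)=m^2$. Products and powers of sequences are taken pointwise. Since $\hat n_\Omega\ge0$ and $n_\Omega(0)=m$, the Fourier transform of $n_\Omega\rho$ is $m$ times a convex combination of translates of $\hat\rho$.

**Lemma 5.** *Let $\rho$ be a covariance sequence with $\rho(0)\le1$, $\|\rho\|_2\le\Gamma'$ and $\|\hat\rho\|_\infty\le\Gamma'\ell$, where $\Gamma'\ge1$. Let $a=1_\Omega u^{(1)}\cdots u^{(p)}$, where the $u^{(j)}$ are copies of $W_\rho$, independent of each other and of $g$. Then*
$$\mathbb EN(a*g)\le\mathbb EN'(W_{n_\Omega\rho^p})+C^p\Delta\sqrt{\Gamma'm}.$$

*Proof.* Given $a$, the vector $a*g$ is distributed as $W_{R_a}$. We have $\mathbb ER_a=n_\Omega\rho^p$, and this sequence has Euclidean norm at most $\Gamma'm$. By (4) and (6), it suffices to show that $H=R_a-\mathbb ER_a$ satisfies $\mathbb E\kappa(H)\le C^p\Gamma'm$.

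By Wick's formula, with $i,i'$ ranging over $\Omega\cap(\Omega-h)$,
$$\mathbb EH(h)^2=\sum_{i,i'}\Big[\big(\rho(h)^2+\rho(i-i')^2+\rho(i-i'+h)\rho(i-i'-h)\big)^p-\rho(h)^{2p}\Big].$$
The mean value theorem and the Cauchy–Schwarz inequality bound this by $2p\,3^{p-1}\Gamma'^2n_\Omega(h)$. Hence $\mathbb E\|H\|_2\le C^p\Gamma'm$. Hypercontractivity in degree $2p$ gives
$$\mathbb E\|H\|_\infty\le\Big(\sum_h\mathbb EH(h)^{16}\Big)^{1/16}\le C^p\Gamma'm^{9/16}.$$

Given $u^{(2)},\dots,u^{(p)}$, the real and imaginary parts of $\hat a(\omega)$ are centered Gaussian variables. Their variances are at most $\Gamma'\ell\sum_{i\in\Omega}(u_i^{(2)}\cdots u_i^{(p)})^2$. Therefore $\mathbb E\|\hat H\|_\infty\le2\mathbb E\|\hat a\|_\infty^2\le C\Gamma'\ell^2m$.

Altogether, $\mathbb E\kappa(H)\le C^p\Gamma'(m+\ell^{7/4}m^{25/32})$. Since $m\ge\ell^8$, we have $\ell^{7/4}m^{25/32}\le m$. ∎

We note two consequences of Lemma 5 and (5). First, taking $p=1$ and $W_\rho=\gamma$,
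$$\mathbb EN\big((1_\Omega\gamma)*g\big)\le C\Delta\sqrt m.\tag{7}$$
Second, for $p\ge2$ the Fourier transform of $n_\Omega\rho^p$ is at most $m\|\rho\|_2^2$, so
$$\mathbb EN(a*g)\le C^p\Delta\Gamma'\sqrt m.\tag{8}$$

**The linear term.** We have $y*g-m\tilde x=\sum_{i\in\Omega}:\!y_iT_ig\!:$. By (F3) and Lemma 5,
$$\mathbb EN(y*g-m\tilde x)\le2\mathbb EN'(W_{n_\Omega R})+C\Delta\sqrt{\Gamma m}.$$
Put $K=8\log\ell$, and write $R=R_1+R_2$ with $\hat R_1=\min\{f,K\}$ and $\hat R_2=(f-K)_+$. Then $W_{n_\Omega R}$ is distributed as an independent sum $W_{n_\Omega R_1}+W_{n_\Omega R_2}$. By (5),
$$\mathbb EN'(W_{n_\Omega R_1})\le C\Delta\sqrt{mK},\qquad\mathbb EN'(W_{n_\Omega R_2})\le C\Delta\sqrt{m\ell R_2(0)}.\tag{9}$$
Lemma 4 gives $\mathbb E_\xi R_2(0)\le16\ell^{-2}$. Averaging over $\xi$ with the Cauchy–Schwarz inequality proves (2).

Now suppose that $\|x^*\|_\infty\le\ell^{-2}$. Let $\rho_0=mR_1(0)1_{\{0\}}$ and $H=n_\Omega R_1-\rho_0$. Then
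$$\|H\|_2\le m\Gamma,\qquad\|\hat H\|_\infty\le mK,\qquad\|H\|_\infty\le m\Big(\max_{h\ne0}|R(h)|+R_2(0)\Big).$$
By Lemma 4, $\mathbb E_\xi\kappa(H)\le Cm\big(1+\ell^{3/4}(K\ell^{-8/5})^{1/2}\big)\le Cm$. Also $\mathbb EN'(W_{\rho_0})\le C\Delta\sqrt m$. Using (6) in place of the first bound in (9) removes the factor $\log\log n$.

**Decomposing the nonlinear term.** Let $\epsilon_0\le1/2$ be a small absolute constant, and put $\Lambda=\Gamma^2/\epsilon_0$. Let $P$ be the orthogonal projection onto the frequencies at which $f\le\Lambda$. It is real and commutes with shifts. Define
$$g^+=(I-P)g,\qquad y_i^+=\langle T_ig^+,\tilde x\rangle,\qquad y_i^-=y_i-y_i^+.$$
The vector $y^-$ is independent of $g^+$ and has covariance at most $\Lambda I$. The covariance sequence $R^+$ of $y^+$ satisfies $R^+(0)=\operatorname{Av}(f1_{f>\Lambda})\le\epsilon_0$.

Let $\phi(s)=\mathbb E\phi_0(s+y_i^-)$, which does not depend on $i$. Then $\mathbb E[b_i\mid g^+]=\phi(y_i^+)$. Gaussian integration by parts gives
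$$\mathbb E\big[(b_i-\phi(y_i^+))T_ig\mid g^+\big]=\phi'(y_i^+)P\tilde x.\tag{10}$$

Let $\alpha_p=\mathbb E[\phi_0(\gamma_0)\mathrm{He}_p(\gamma_0)]$, where $\mathrm{He}_p$ is the monic Hermite polynomial. Then $\alpha_1=\lambda$, $|\alpha_p|\le\sqrt{p!}$, and $\alpha_p=0$ for even $p$. In $L^2$,
$$\phi(y_i^+)=\sum_{p\ge1}\frac{\alpha_p}{p!}:\!(y_i^+)^p\!:\,,\qquad\phi'(y_i^+)=\sum_{p\ge1}\frac{\alpha_p}{(p-1)!}:\!(y_i^+)^{p-1}\!:\,.$$
We also have the product formula
$$:\!(y_i^+)^p\!:T_ig\;=\;:\!(y_i^+)^pT_ig\!:+\;p:\!(y_i^+)^{p-1}\!:(I-P)\tilde x.$$
These identities give
$$(b-\lambda y)*g=F_1+F_2+F_3+F_4,\tag{11}$$
where, with $i$ ranging over $\Omega$,
$$F_1=\sum_i\big[(b_i-\phi(y_i^+))T_ig-\phi'(y_i^+)P\tilde x\big],\qquad F_2=\sum_{p\ge3}\frac{\alpha_p}{p!}\sum_i:\!(y_i^+)^pT_ig\!:\,,$$
$$F_3=-\lambda\sum_i:\!y_i^-T_ig\!:\,,\qquad F_4=\sum_i\big(\phi'(y_i^+)-\lambda\big)\tilde x.$$

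**Bounding the four terms.**

- The matrix $\operatorname{Cov}y^-$ has constant diagonal at least $1/2$, and its off-diagonal part has norm at most $\Lambda$. By (F6), $\Omega$ splits into at most $C\Lambda^4$ sets on each of which $\frac14I\preceq\operatorname{Cov}y^-\preceq\Lambda I$. Apply Lemma 3 on each set, conditionally on $g^+$, with $Y_i=y_i$ and $Z_i=T_ig$. The centering is given by (10). Jensen's inequality and (7) yield $\mathbb EN(F_1)\le C\Lambda^{9/2}\Delta\sqrt m$.

- Apply (F3) and then (8), with $\rho=R^+/\epsilon_0$ and $\Gamma'=\Gamma/\epsilon_0$. Since $(p+1)^{p+1}\le C^pp!$, the $p$-th term of $F_2$ contributes at most $(C_1\sqrt{\epsilon_0})^p\epsilon_0^{-1}\Delta\Gamma\sqrt m$. The constant $C_1$ does not depend on $\epsilon_0$. We fix $\epsilon_0$ so that $C_1\sqrt{\epsilon_0}\le1/2$, and obtain $\mathbb EN(F_2)\le C\Delta\Gamma\sqrt m$.

- By (F3), (F1) and (7), $\mathbb EN(F_3)\le C\sqrt\Lambda\,\Delta\sqrt m$.

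- We have
$$\operatorname{Cov}\big(\phi'(y_i^+),\phi'(y_{i'}^+)\big)=\sum_{p\ge3}\frac{\alpha_p^2}{(p-1)!}R^+(i-i')^{p-1}\le CR^+(i-i')^2.$$
Since $\mathbb E\phi'(y_i^+)=\lambda$ and $N(\tilde x)\le1$, it follows that $\mathbb EN(F_4)\le C\Gamma\sqrt m$.

**Combining terms.** By (11), $\mathbb EN((b-\lambda y)*g)\le C\Gamma^9\Delta\sqrt m$. The moments of $\Gamma$ and $\Delta$ are bounded, so averaging over $\xi$ proves (1). ∎

### C. Proof of Theorem 1

Let $\mathcal T$ be the set of vectors $(x-x^*)/\|x-x^*\|_2$ with $x\in\mathcal K$ and $\|x-x^*\|_2\ge\delta$. We may assume that it is nonempty. Put $\|w\|_*=\sup_{v\in\mathcal T}|\langle w,v\rangle|$. The set $\mathcal T$ can be covered by $(1+CLr/(\delta s))^k$ balls of radius $s$. Dudley's inequality therefore gives $\mathbb E\|\gamma\|_*\le C\sqrt{k\log(Lr/\delta)}$.

Since $\hat x$ and $x^*$ are unit vectors and $\langle A^Tb,\hat x-x^*\rangle\ge0$,
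$$\frac\lambda2\|\hat x-x^*\|_2^2\le\Big\langle\frac1mA^Tb-\lambda x^*,\ \hat x-x^*\Big\rangle.$$
Hence
$$\|\hat x-x^*\|_2\le\delta+\frac2{\lambda m}\|A^T(b-\lambda Ax^*)\|_*+\frac2m\|A^TAx^*-mx^*\|_*.\tag{12}$$
Lemma 1 completes the proof. ∎

### D. Proof of Theorem 2

**Overview of the proof.** A randomly signed block of length $\log n$ has a spectral peak of height $\log\log n$, and this peak survives quantization. The prior is fixed before the signs are drawn, so it cannot know where the peak lies. However, listing all patterns on a window of length $O(\log n)$ costs only $O(\log n)$ bits, which is comparable to the cost of specifying the position of the window. The prior can therefore contain the resonant pattern at every position.

Put $d=\lceil\ell\rceil$ and $D=2d$. A *window* is a set of $D$ consecutive indices. Define
$$\sigma(b)^2=\max_{u\in\mathbb C^D,\ \|u\|_2=1}\ \sum_{i\in[n]}\Big|\sum_{j<D}u_jb_{i+j}\Big|^2.$$
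This is the largest eigenvalue of the real matrix $(R_b(j-j'))_{j,j'<D}$. In particular, $\sigma(b)^2\ge m$.

In the next two lemmas, the standing assumptions of Theorem 2 hold, and $x^*=s^{-1/2}1_{[s]}$ with $s\le n/4$.

**Lemma 6.** *Suppose that $\min\{s,m\}\le\ell^5$. There is an $L$-Lipschitz model $G$ with $x^*\in\mathcal K$ such that, for every $\xi$, with conditional probability at least $1-o(1)-\|R\|_2^2/t$,*
$$\|\hat x-x^*\|_2\ge c\min\Big\{1,\frac{\sigma(b)\sqrt t}{\lambda m}\Big\}.$$

*Proof.* **The model.** Let $q=\lfloor t/(10\ell)\rfloor\ge1$. Inside $J=[n/2,3n/4]\cap\mathbb Z$, choose $q$ disjoint intervals, each containing at least $n^{0.1}$ windows. Fix a $\frac12$-net of $\mathcal S^{D-1}$ with at most $5^D$ points. Let $\mathcal V$ consist of all vectors obtained by choosing one window in each interval, placing a net point on each chosen window, and dividing by $\sqrt q$. These are unit vectors orthogonal to $x^*$, and $|\mathcal V|\le(n5^D)^q\le e^{t/2}$.

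By a volume argument, $B_2^k(r)$ contains at least $((Lr-1)/2)^k\ge e^{t/2}$ balls of radius $1/L$ with disjoint interiors. Assign one of them, with center $z_v$, to each $v\in\mathcal V$. On that ball, set
$$G(z)=x^*\cos\alpha+v\sin\alpha,\qquad\alpha=1-L\|z-z_v\|_2.$$
Elsewhere, set $G(z)=x^*$. This map is $L$-Lipschitz, and
$$\mathcal K=\{x^*\cos\alpha+v\sin\alpha:\ v\in\mathcal V,\ 0\le\alpha\le1\}.$$

Let $S_0=b^TAx^*/m$ and $S_1=\max_{v\in\mathcal V}b^TAv/m$. If $S_1>0$, then the angle of every maximizer $\hat x$ is
$$\alpha=\min\{1,\ \arg(S_0+\mathrm iS_1)\},\tag{13}$$
and its error is $2\sin(\alpha/2)$. From now on we condition on $\xi$.

**An upper bound on $S_0$.** The function $z\mapsto z\phi_0(z)$ is even and has Gaussian variance at most one. Its Hermite expansion gives $\operatorname{Cov}(b_iy_i,b_{i'}y_{i'})\le R(i-i')^2$ for $i\ne i'$, and the same bound is immediate for $i=i'$. By Chebyshev's inequality, $S_0\le\lambda+\sqrt{t/m}$ except with probability $\|R\|_2^2/t$.

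**A lower bound on $S_1$.** Within each residue class modulo $s$, the $b_i$ are independent symmetric signs. The triangle inequality in $L^4$ gives $\mathbb E|\hat b(\omega)|^4\le3m^2\min\{s,m\}^2$. Hence $\|R_b\|_2^2\le m^2\ell^{11}$ except with probability $3/\ell$. We condition on such a vector $b$.

The vector $y$ depends only on the $g_j$ with $-n/8<j<n/4$. The restriction of $W=b*g$ to $J$ involves only the $g_j$ with $3n/8<j\le3n/4$. So, given $b$, this restriction is a centered Gaussian vector with covariance $R_b(j-j')$.

Let $u$ be a real unit vector attaining $\sigma=\sigma(b)$. For each window in $J$, starting at $j$, put $X_j=\sum_{l<D}u_lW_{j+l}$. These variables have variance $\sigma^2\ge m$ and covariance sequence $R_b*R_u$. Moreover,
$$\|R_b*R_u\|_2^2\le\|\hat u\|_\infty^4\|R_b\|_2^2\le D^2m^2\ell^{11}.$$
Thus each $X_j$ has correlation above $1/2$ with at most $4D^2\ell^{11}$ others. In each of the $q$ intervals, we can greedily select at least $n^{0.05}$ windows whose pairwise correlations are at most $1/2$.

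By Sudakov's minoration and Gaussian concentration, a given interval contains a window with $X_j\ge c\sigma\sqrt\ell$, except with probability $n^{-c}$. By Markov's inequality, at least half of the intervals contain one, except with probability $2n^{-c}$.

On such a window, $A^Tb=D_\xi W$ has Euclidean norm at least $c\sigma\sqrt\ell$. On any window, some net point captures at least half of the norm. Therefore
$$S_1\ge\frac{c\sigma\sqrt{q\ell}}m\ge\frac{c'\sigma\sqrt t}m.$$

By (13), the error is at least $c\min\{1,S_1/(\lambda+\sqrt{t/m})\}$. Since $\sigma\sqrt t/m\ge\sqrt{t/m}$, the lemma follows. ∎

**Lemma 7.** *Let $\nu$ be the largest eigenvalue of $(R(j-j'))_{j,j'<D}$. Given $\xi$, we have $\sigma(b)^2\ge m\lambda^2\nu/4$ with probability at least $1-CD(s+D)/m$.*

*Proof.* We may assume that $m\ge2D$. Let $u$ be a real unit eigenvector for $\nu$, and put $U_i=\sum_{j<D}u_jb_{i+j}$ for $0\le i\le m-D$. By stationarity, $\mu=\mathbb EU_i^2$ does not depend on $i$.

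Since $\mathbb Eb_iy_{i'}=\lambda R(i-i')$, the covariance of $U_0$ with $\sum_ju_jy_j$ is $\lambda\nu$. The latter variable has variance $\nu$, so $\mu\ge\lambda^2\nu$. If $\mu\le1$, the claim follows from $\sigma(b)^2\ge m$.

Otherwise, note that $U_i^2\le D$, and that $U_i$ and $U_{i'}$ are independent when $|i-i'|\ge s+D$. So $\sum_iU_i^2$ has mean at least $m\mu/2$ and variance at most $2m(s+D)D\mu$. Since $\sigma(b)^2\ge\sum_iU_i^2$, Chebyshev's inequality finishes the proof. ∎

We now prove the three parts. By Lemma 4, the term $\|R\|_2^2/t$ in Lemma 6 has mean $o(1)$.

**Part (a).** Take $s=d$. By (F7), with probability $1-o(1)$ there is a $\vartheta$ such that $|\sum_j\tilde x_je^{\mathrm ij\vartheta}|^2\ge c\log d$. Put $u_j=D^{-1/2}e^{\mathrm ij\vartheta}$. There are $d+1$ windows that contain $[d]$, so
$$\nu\ge\sum_i\Big|\sum_{j<D}u_j\tilde x_{i+j}\Big|^2\ge\frac{d+1}D\,c\log d.$$
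Since $m\ge\ell^3$, Lemma 7 and the bound $\sigma(b)^2\ge m$ give $\sigma(b)^2\ge cm(1+\lambda^2\log\ell)$ with probability $1-o(1)$. Lemma 6 now gives (3).

**Part (b).** Take $s=\lfloor n/4\rfloor$. By Lemma 4, with probability $1-o(1)$ the conditional covariance of $(y_i)_{i<3d}$ is within $o(1)$ of the identity in Frobenius norm. By Pinsker's inequality, $(b_i)_{i<3d}$ is within total variation distance $o(1)$ of a Rademacher sequence. We may therefore treat it as one.

By (F7), with probability $1-o(1)$ there is a $\vartheta$, depending only on $(b_j)_{d\le j<2d}$, such that
$$\Big|\sum_{d\le j<2d}b_je^{\mathrm ij\vartheta}\Big|^2\ge cd\log d.$$
Each of the windows starting at $0,\dots,d$ contains this block. On each of them, the sum of $b_je^{\mathrm ij\vartheta}$ over the other $d$ indices has conditional second moment $d$. By Markov's inequality, the squared moduli of these $d+1$ remainders add up to at most $\frac c4(d+1)d\log d$ with probability $1-o(1)$.

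The triangle inequality in $\mathbb C^{d+1}$ then gives
$$\sigma(b)^2\ge\frac{c(d+1)d\log d}{4D}\ge c'\ell\log\ell.$$
Lemma 6 gives the claim.

**Part (c).** Take $s=\lceil\ell^4\rceil$. The first bound is Lemma 6 with $\sigma(b)^2\ge m$.

With probability $2^{1-s}$, the signs $\xi_0,\dots,\xi_{s-1}$ all agree. In that case $R(h)=(1-|h|/s)_+$ for $|h|\le n/2$, so $\nu\ge D/2$ and $\|R\|_2^2\le2s=o(t)$. Lemmas 6 and 7 then give the second bound with conditional probability $1-o(1)\ge1/2$. ∎

## V. Conclusion and Future Work

For the correlation decoder with randomly signed circulant measurements, dropping the flatness assumption replaces $\lambda^{-2}$ by $\lambda^{-2}+\log\log n$ in the worst-case sample complexity. Polylogarithmic flatness avoids this loss at every latent dimension.

Two exponents remain undetermined. The critical value of $\|x^*\|_\infty$ lies between $(\log n)^{-2}$ and $(\log n)^{-1/2}$. The number of rows from which the Gaussian rate holds for flat signals lies between orders $\log n\log\log n$ and $\log^8n$. We expect the examples in Theorem 2 to be closer to the truth in both cases.

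## Appendix A: Proof of Lemma 2

We first construct $B$. By scaling, assume that $\kappa(H)=1$; the case $H=0$ is trivial. Put $\eta=\max_{j,l}|H_{jl}|$ and $\beta=\|H\|_{2\to2}$. Then every row of $H$ has norm at most one, and $\eta\beta\le\ell^{-3/2}$. The idea is to reproduce the correlations in $H$ by a diffusion in which a coordinate slows down as it becomes large.

**A barrier.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $|\chi'|,|\chi''|\le1/4$, supported in $[-s_0,s_0]$ for an absolute constant $s_0$. Let
$$\psi=\big(\ell^{-1/2}+(1-\ell^{-1/2})\chi\big)^{-2}.$$
Then $1\le\psi\le\ell$, $\psi(0)=1$, and $\psi=\ell$ outside $[-s_0,s_0]$. Differentiation gives
$$(\psi')^2\le\psi^3/4,\qquad|\psi''|\le\psi^2.$$

**The diffusion.** For $u\in\mathbb R^n$, define
$$M(u)_{jl}=H_{jl}\,\frac{\psi(u_l)}{\psi(u_j)+\psi(u_l)}.$$
Then $M+M^T=H$. Since $(I-M)(I-M)^T\succeq0$,
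$$H\preceq I+MM^T.\tag{14}$$
Let $Z$ be a standard Brownian motion in $\mathbb R^n$, and solve $dB=M(B)\,dZ$ with $B(0)=0$. A solution exists because the coefficients are bounded and Lipschitz.

Write $\psi_l=\psi(B_l)$ and $Q_j=\sum_lH_{jl}^2\psi_l$, so that $Q_j(0)\le1$. Let $\tau$ be the first time at which some $Q_j$ equals $4$, or $\tau=1$ if this does not happen before time one. Up to time $\tau$, the inequality $(\psi_j+\psi_l)^2\ge4\psi_j\psi_l$ gives
$$(MM^T)_{jj}\le\frac{Q_j}{4\psi_j}\le\frac1{\psi_j}.\tag{15}$$

**Early stopping is unlikely.** By Itô's formula and (15), the drift of $Q_j$ before time $\tau$ is at most $\frac12\sum_lH_{jl}^2\psi_l\le2$. The martingale part of $Q_j$ has quadratic variation rate $\|M^Tw\|_2^2$, where $w_l=H_{jl}^2\psi'(B_l)$.

Let $\Psi=\operatorname{diag}(\psi_l)$ and $S_{jl}=\sqrt{\psi_j\psi_l}/(\psi_j+\psi_l)$. Then $M^T=\Psi^{1/2}(H\circ S)\Psi^{-1/2}$, where $\circ$ is the entrywise product. The matrix $S$ is a rescaled Cauchy matrix, so it is positive semidefinite, and its diagonal entries equal $1/2$. Schur's inequality gives $\|H\circ S\|_{2\to2}\le\beta/2$. Consequently,
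$$\|M^Tw\|_2^2\le\frac{\ell\beta^2}4\sum_l\frac{w_l^2}{\psi_l}\le\frac{\ell\beta^2}{16}\sum_lH_{jl}^4\psi_l^2\le\frac{\ell^2\beta^2\eta^2}{16}Q_j\le\frac1{4\ell}.$$
If $\tau<1$, then one of these $n$ martingales reaches $1$. By the exponential martingale inequality, $\mathbb P(\tau<1)\le ne^{-2\ell}=1/n$.

**The diffusion stays bounded.** Choose a smooth function $\zeta$ that vanishes on $[-s_0,s_0]$ and satisfies $|\zeta'|\le1$, $|\zeta''|\le C$ and $\zeta(u)\ge|u|-s_0-1$. Its derivatives vanish wherever $\psi<\ell$. By (15), up to time $\tau$ the process $\zeta(B_j)$ has drift at most $C/\ell$ and quadratic variation rate at most $1/\ell$. The sub-Gaussian maximal inequality gives $\mathbb E\max_j\zeta(B_j(\tau))\le C$, and so $\mathbb E\|B(\tau)\|_\infty\le C$.

The rows of $M$ always have norm at most one. Hence $\mathbb E\|B(1)-B(\tau)\|_2^2\le n\,\mathbb P(\tau<1)\le1$. It follows that $\mathbb E\|B(1)\|_\infty\le C$.

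**Comparison.** Let $Z',Z''$ be further independent Brownian motions, and put $X=(\operatorname{Cov}W_0)^{1/2}Z'+Z''+B$. By (14), the covariance rate of the martingale $X$ is at least $\operatorname{Cov}W$.

For a smooth convex mollification $\Phi$ of $N$, let $U(s,x)=\mathbb E\Phi(x+\sqrt{1-s}\,W)$. This function is convex in $x$ and satisfies $\partial_sU+\frac12\operatorname{tr}(\operatorname{Cov}W\,\nabla^2U)=0$. By Itô's formula, $U(s,X(s))$ is a submartingale. Hence $\mathbb E\Phi(W)\le\mathbb E\Phi(X(1))$. Letting $\Phi\to N$ and applying the triangle inequality proves the lemma, with $B=B(1)$. ∎

## Appendix B: Proof of Lemma 3

Write $\Theta=\mathbb EN(\sum_i\gamma_iZ_i)$ and $\Sigma=\operatorname{Cov}Y$.

**Extracting white noise.** With a new independent standard Gaussian vector $\gamma'$, put
$$z=\tfrac12\Sigma^{-1}(Y-\mathbb EY)+(I-\tfrac14\Sigma^{-1})^{1/2}\gamma',\qquad u=Y-z/2.$$
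Then $z$ is standard Gaussian and independent of $u$, and $\operatorname{Cov}u\preceq\Lambda I$. Write
$$Z_i=Z_i^\circ+\sum_jz_jd_{ij},\qquad d_{ij}=\mathbb E[z_jZ_i].$$
The pair $(u,Z^\circ)$ is independent of $z$, and $d_{ii}=\sqrt{\pi/2}\,\mathbb E[\operatorname{sign}(z_i)Z_i]$. By Jensen's inequality and the triangle inequality, each of the vectors
$$\sum_i\gamma_iZ_i^\circ,\qquad\sum_{i,j}\gamma_iz_jd_{ij},\qquad\sum_i\gamma_id_{ii},\qquad\sum_i\gamma_i(Z_i-\mathbb EZ_i)\tag{16}$$
has expected seminorm at most $2\Theta$.

Let $\varphi(s)=\mathbb E\phi_0(s+\gamma_0/2)$, so that $|\varphi'|,|\varphi''|\le C$. Put $\zeta_i=\theta_i(Y_i)-\varphi(u_i)$. Given $(u,Z^\circ)$, the pairs $(\zeta_i,z_i)$ are independent, $\zeta_i$ is centered and bounded by $2$, and $\zeta_iz_i$ has mean $\varphi'(u_i)/2$. We decompose
$$F=F_0+\sum_i\zeta_iZ_i^\circ+\sum_i\big(\zeta_iz_i-\tfrac12\varphi'(u_i)\big)d_{ii}+\sum_{i\ne j}\zeta_iz_jd_{ij},\tag{17}$$
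where
$$F_0=\sum_i\big(\varphi(u_i)-\mathbb E\varphi(u_i)\big)Z_i+\tfrac12\sum_i\varphi'(u_i)d_{ii}.$$
The three sums in (17) are centered, so $\mathbb EF=\mathbb EF_0$.

**The three sums.** Suppose that the $X_i$ are independent and centered, with $|X_i|\le C(1+|z_i|)$. Symmetrization and contraction give
$$\mathbb EN\Big(\sum_iX_iw_i\Big)\le C\,\mathbb EN\Big(\sum_i\gamma_iw_i\Big)\tag{18}$$
for any fixed vectors $w_i$. Applied conditionally on $(u,Z^\circ)$ and combined with (16), this bounds the first two sums in (17) by $C\Theta$.

The third sum is four times the average of $\sum_{i\in I,\,j\notin I}\zeta_iz_jd_{ij}$ over all index sets $I$. Fix $I$, and condition on $u$ and $(z_j)_{j\notin I}$. By (18), we may replace $\zeta_i$ by $\gamma_i$ at the cost of a constant. The resulting vector is a conditional expectation of $\sum_{i,j}\gamma_iz_jd_{ij}$. So the third sum also contributes at most $C\Theta$.

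**The smooth term.** By (F2),
$$\mathbb EN(F_0-\mathbb EF_0)\le\frac\pi2\,\mathbb EN\Big(\sum_i\varphi'(u_i)\dot u_iZ_i+\frac12\sum_i\varphi''(u_i)\dot u_id_{ii}+\sum_i\big(\varphi(u_i)-\mathbb E\varphi(u_i)\big)\dot Z_i\Big).$$
Given $(u,Z)$, the coefficients in each of the first two sums form a centered Gaussian vector with covariance at most $C\Lambda I$. By (F1) and (16), these sums contribute at most $C\sqrt\Lambda\,\Theta$.

For the last sum, condition on $\dot Z$, apply (F2) to $u$, and then apply (F1). The contribution is at most $C\sqrt\Lambda\,\mathbb EN(\sum_i\gamma_i\dot Z_i)\le C\sqrt\Lambda\,\Theta$. Since $\Lambda\ge1/4$, the lemma follows. ∎

## References

[1] Z. Liu, S. Ghosh, J. Han, and J. Scarlett, "Robust 1-bit compressive sensing with partial Gaussian circulant matrices and generative priors," arXiv:2108.03570.

[2] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inf. Theory*, 2013.

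[3] Y. Plan, R. Vershynin, and E. Yudovina, "High-dimensional estimation with geometric constraints," *Inf. Inference*, 2017.

[4] J. Liu and Z. Liu, "Non-iterative recovery from nonlinear observations using generative models," arXiv:2205.15749.

[5] S. Dirksen, H. C. Jung, and H. Rauhut, "One-bit compressed sensing with partial Gaussian circulant matrices," arXiv:1710.03287.

[6] S. Dirksen and S. Mendelson, "Robust one-bit compressed sensing with partial circulant matrices," arXiv:1812.06719.

[7] S. Dirksen and A. Stollenwerk, "Fast binary embeddings with Gaussian circulant matrices: Improved bounds," arXiv:1608.06498.

[8] S. Dirksen, S. Mendelson, and A. Stollenwerk, "Fast metric embedding into the Hamming cube," arXiv:2204.04109.

[9] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, 2014.

[10] F. Krahmer and R. Ward, "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, 2011.

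[11] S. Oymak, B. Recht, and M. Soltanolkotabi, "Isometric sketching of any set via the restricted isometry property," *Inf. Inference*, 2018.

[12] C. B. Freksen and K. G. Larsen, "On using Toeplitz and circulant matrices for Johnson–Lindenstrauss transforms," *Algorithmica*, 2020.

[13] R. F. Barber and M. Kolar, "ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models," *Ann. Statist.*, 2018.

[14] G. Zou and R. Vershynin, "On the subgaussianity of quantized linear maps: An AI-assisted note," arXiv:2605.27563.

[15] N. Bansal, D. Dadush, and S. Garg, "An algorithm for Komlós conjecture matching Banaszczyk's bound," *SIAM J. Comput.*, 2019.

[16] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

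[18] M. Talagrand, "Regularity of Gaussian processes," *Acta Math.*, 1987.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, 2015.

[21] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, 1954.
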